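# Online Power Optimization with Scalar Feedback: A Regret Proof by Reflection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless device that observes only the value of its own loss can still learn a good power allocation. The main theorem of Marcastel, Belmega, Mertikopoulos and Fijalkow bounds the regret of an exponential learning algorithm for this task, and gives an average regret of $\mathcal{O}(T^{-1/4})$ after $T$ stages. The standard analysis of its gradient estimator rests on the divergence theorem. We give a short, self-contained analysis that pairs each sampling direction with its mirror image and applies convexity to three collinear points. The losses are neither smoothed nor differentiated. They are assumed convex, nonnegative, bounded, Lipschitz, and independent of the device's random perturbations. The published inequality is false as printed: the expected regret can exceed it by a factor approaching 2. We prove a corrected inequality for the same algorithm and all admissible parameters, with the same rate. We also recover the published bound, with all its constants, after an explicit rescaling of the step-size and the sampling radius.**

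***Index Terms*—IoT networks, exponential weights, zeroth-order feedback, bandit convex optimization**

## I. Introduction

Devices in the Internet of things (IoT) must meet rate targets on small batteries, over channels that they cannot predict. Feedback is costly, and a device may learn just one number after each transmission. For this setting, Marcastel, Belmega, Mertikopoulos and Fijalkow [1] proposed the OXL$_0$ algorithm. It perturbs the power vector in a random direction, turns the observed loss into a gradient estimate, and feeds this estimate to exponential weights. Their main result, [1, Theorem 4], bounds the regret of this scheme.

The difficult part of such a bound is to explain why one value of a nonsmooth function gives a useful direction. The usual explanation averages the loss over a ball, identifies the gradient of the average by the divergence theorem, and transfers the regret back to the true loss. A regret bound, however, needs only one inequality in one direction, namely from the benchmark to the current iterate. We show that this inequality follows from convexity on a line.

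### A. Summary of contributions and paper outline

Section II gives the model and the assumptions. Section III states the reflection inequality (Lemma 1) and the regret bound (Theorem 1). Their complete proofs, in Appendices A and B, rest on three facts:

*a*) the secant slopes of a convex function on a line are nondecreasing;

*b*) a uniform unit vector in $\mathbb{R}^S$ has a reflection-invariant law, with second moment $1/S$ in every direction;

*c*) $\log(1+w)\le w$ for $w>-1$, and $e^w\le 1+w+(e-2)w^2$ for $|w|\le1$.

The first two replace the smoothed loss, its gradient formula and the divergence theorem. The third replaces the entropic regularizer and the stability estimate for the iterates used in [1].

Section IV compares Theorem 1 with the published statement. That statement cannot be proved literally, because its first term is too small by a factor of 2 (Proposition 1). Its guarantee is nonetheless achievable: in every dimension and for every power budget, OXL$_0$ meets the published bound once its two parameters are rescaled (Corollary 2). Section V treats losses that react to past transmissions, at the cost of doubling two terms.

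### B. Related works

The spherical one-point estimator, the shrinking of the feasible set and the $T^{3/4}$ regret analysis are due to Flaxman, Kalai and McMahan [2]. Their key lemma uses Stokes' theorem, as do the textbook treatments [3, 4]. The analysis in [1] quotes the resulting gradient formula.

The most direct treatment of nonsmooth losses that we know is the recent one of He and Zhang [5], for projected gradient descent. They bound the incurred loss and the linear term together, and obtain high-probability guarantees without a Lipschitz assumption. Their argument applies the divergence theorem to a Lipschitz vector field and integrates the almost-everywhere gradient of the loss over a ball. Zrnic and Mazumdar [6] analyze a different one-point estimator on the simplex by Taylor expansion. This needs a Lipschitz gradient, which the power allocation loss generally lacks.

Our treatment of exponential weights is classical. It is the potential argument for Exp3 [7], including the constant $e-2$, and a version of it appears in [6]. It saves a factor $S$ in the variance term, a gain that Gasnikov et al. [8] obtained up to a logarithm by smoothing. The doubling trick and the maximal inequality in Appendix E are also standard [9].

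Pairing two opposite perturbations is familiar in one dimension, as in [2, Lemma 1] and [1, Eq. (20)], and symmetrization by reflection is an old device. Our contribution is to use it in every dimension, through Lemma 1, in place of smoothing. We have not seen this argument elsewhere.

## II. Model and Problem Formulation

A device spreads a power budget $P=P_{\max}>0$ over $S$ subcarriers, so its feasible set is

$$\mathcal P=\Big\{\mathbf p\in\mathbb R^S:\ p^s\ge0\ \ \forall s,\ \ \sum\nolimits_s p^s\le P\Big\}.\tag{1}$$

In [1], the loss at stage $t$ is

$$L_t(\mathbf p)=\sum_s p^s+\lambda\Big[R_{\min}-\sum_s\log\big(1+w^s(t)p^s\big)\Big]^+,\tag{2}$$

where $w^s(t)\ge0$ are effective channel gains, $R_{\min}\ge0$ is a target rate and $\lambda\ge0$ is a penalty weight.

Throughout, we assume only that **each $L_t:\mathcal P\to[0,B]$ is convex and $K$-Lipschitz in the Euclidean norm**, with $B>0$. These are the constants $B$ and $K$ of [1, Theorem 4]. They exist for (2) whenever the gains are bounded.

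If the device transmits at $\tilde{\mathbf p}(t)$, its regret against $\mathbf q\in\mathcal P$ and its overall regret are

$$Reg_{\mathbf q}(T)=\sum_{t=1}^T\big[L_t(\tilde{\mathbf p}(t))-L_t(\mathbf q)\big],\qquad Reg(T)=\max_{\mathbf q\in\mathcal P}Reg_{\mathbf q}(T).\tag{3}$$

At stage $t$, the device draws $\mathbf u(t)$ uniformly from the unit sphere, independently of $L_1,\dots,L_t$ and $\mathbf u(1),\dots,\mathbf u(t-1)$. We write $\mathbb E_t$ for the conditional expectation given these variables.

The losses are *oblivious* if the whole sequence $(L_t)$ is independent of the sequence $(\mathbf u(t))$. Any deterministic sequence qualifies. This assumption is implicit in [1], whose appendix bounds $\mathbb E[Reg_{\mathbf q}(T)]$ for a fixed $\mathbf q$ and then passes to $\mathbb E[Reg(T)]$.

## III. Zeroth-order Feedback

Let $\mathbf 1$ be the all-ones vector, and set

$$A=S+\sqrt S,\qquad P_\delta=P-A\delta,\qquad c=e-2<18/25.$$

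A step-size $\mu$ and a sampling radius $\delta$ are *admissible* if $\mu>0$ and $0<\delta\le P/A$. This is the full range allowed in [1]. In our notation, the algorithm reads as follows.

> **OXL$_0$ algorithm** [1]
>
> Start from $\mathbf y(1)=\mathbf 0$. For $t=1,2,\dots$:
>
> - Set $Z(t)=1+\sum_s e^{y^s(t)}$ and $x^s(t)=e^{y^s(t)}/Z(t)$.
> - Set $\mathbf p(t)=\delta\mathbf 1+P_\delta\,\mathbf x(t)$.
> - Transmit at $\tilde{\mathbf p}(t)=\mathbf p(t)+\delta\mathbf u(t)$ and observe $L_t(\tilde{\mathbf p}(t))$.
> - Set $\mathbf v(t)=\frac S\delta L_t(\tilde{\mathbf p}(t))\,\mathbf u(t)$ and $\mathbf y(t+1)=\mathbf y(t)-\mu\mathbf v(t)$.

Every transmission is feasible. Indeed, if $\mathbf x\ge\mathbf 0$, $\sum_s x^s\le1$ and $\|\mathbf u\|=1$, then

$$\delta\mathbf 1+P_\delta\mathbf x+\delta\mathbf u\in\mathcal P,\tag{4}$$

because the coordinates are nonnegative and sum to at most $S\delta+P_\delta+\sqrt S\delta=P$.

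The next lemma, proved in Appendix A, is all we need to know about the mean of the estimator.

**Lemma 1.** *Let $L$ be convex and continuous on a convex subset of $\mathbb R^S$ that contains the spheres of radius $\delta>0$ around $\mathbf p$ and $\mathbf q$. Suppose that $m\in\mathbb R$ satisfies $L(\mathbf p+\delta\mathbf u)-L(\mathbf q+\delta\mathbf u)\ge m$ for every unit vector $\mathbf u$. Then, for $\mathbf u$ uniform on the unit sphere,*

$$\mathbb E\Big[\frac S\delta\,L(\mathbf p+\delta\mathbf u)\,\langle\mathbf u|\mathbf p-\mathbf q\rangle\Big]\ge m.\tag{5}$$

Combining it with one telescoping sum gives the regret bound (see Appendix B).

**Theorem 1.** *Under the assumptions of Section II, OXL$_0$ with any admissible $\mu,\delta$ satisfies, for every $T\ge1$ and every fixed $\mathbf q\in\mathcal P$,*

$$\mathbb E[Reg_{\mathbf q}(T)]\le\frac{P\log(1+S)}{\mu}+c\,\mu PT\,\frac{SB^2}{\delta^2}+KT\delta\big(3+S+\sqrt S\big).\tag{6}$$

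*For oblivious losses, the same bound holds for $\mathbb E[Reg(T)]$.*

*Tuning the parameters $\mu$ and $\delta$:* All three terms are $\mathcal O(T^{3/4})$ when $\delta=\Theta(T^{-1/4})$ and $\mu=\Theta(T^{-3/4})$. The parameters $\delta^*,\mu^*$ of [1, Eq. (26)] have these orders, so [1, Corollary 3] holds as stated for oblivious losses. Another choice, which does not require knowing $K$, is

$$\delta=\frac{P}{A\,T^{1/4}},\qquad \mu=\frac\delta B\sqrt{\frac{\log(1+S)}{cST}}.\tag{7}$$

**Corollary 1.** *For oblivious losses, OXL$_0$ with the parameters (7) satisfies*

$$\frac{\mathbb E[Reg(T)]}{T}\le U\,T^{-1/4},\qquad U=2AB\sqrt{cS\log(1+S)}+\tfrac52KP.\tag{8}$$

*If $T$ is unknown, restarting on windows of lengths $1,2,4,\dots$, each tuned by (7), gives (8) with $U/(1-2^{-3/4})$ in place of $U$.*

The calculation is in Appendix C.

## IV. Comparison with the Published Bound

Theorem 4 of [1] asserts that OXL$_0$ with parameters $\mu,\delta$ has expected regret at most

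$$F_T(\mu,\delta)=\frac{P\log(1+S)}{2\mu}+\mu TS^2\Big(\frac B\delta+K\Big)^2+KT\delta\Big(3+P\big(S+2\sqrt S\big)\Big).\tag{9}$$

When $1\le P\le S/c$, the last two terms of (6) are no larger than those of (9). In that range, Theorem 1 proves the assertion with only the factor $1/2$ deleted. This deletion is forced, as we show in Appendix D.

**Proposition 1.** *Fix any $S$, $P$ and $b\ge0$. Let $L_t(\mathbf p)=\sum_s p^s+b$ for all $t$, which is (2) with zero gains and $b=\lambda R_{\min}$, and fix valid constants $B,K$. Run OXL$_0$ with $\delta=n^{-2}$, $\mu=n^{-6}$ and $T=n^7$. As the integer $n$ tends to infinity,*

$$\frac{\mathbb E[Reg(T)]}{F_T(\mu,\delta)}\to2,$$

*while the ratio of $\mathbb E[Reg(T)]$ to the right-hand side of (6) tends to $1$.*

Thus the printed theorem is false, and the first constant in (6) is optimal. The next result, proved in Appendix C, shows that every guarantee of the form (9) is still met by the same algorithm, with no restriction on $S$ or $P$.

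**Corollary 2.** *Let the losses be oblivious and let $\mu,\delta$ be admissible. If OXL$_0$ is run with the step-size and radius*

$$\hat\mu=2\mu,\qquad\hat\delta=\min\Big\{\frac65\,\delta\sqrt{\frac PS},\ \frac PA\Big\},\tag{10}$$

*then $\mathbb E[Reg(T)]\le F_T(\mu,\delta)$ for every $T\ge1$.*

In particular, applying (10) to $\mu^*,\delta^*$ gives the bound $U_1T^{3/4}+U_2T^{1/2}$ of [1, Eqs. (27)–(29)] with the published constants.

Changing only the step-size would not suffice. For the loss of Proposition 1, radius $\delta$ forces an expected regret of at least $S\delta T$ at every step-size, by (16) below. Take $S=16$, $K=4$ and $P<1/24$. Then $F_T(T^{-1/2},\delta)/T$ tends to $4(3+24P)\delta$, which is less than $S\delta$.

## V. Reactive Network Dynamics

Other devices may respond to earlier transmissions, so that $L_t$ depends on $\mathbf u(1),\dots,\mathbf u(t-1)$. Theorem 1 still covers each fixed benchmark, but the best benchmark in hindsight now depends on the perturbations. Appendix E handles this dependence.

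**Proposition 2.** *Under the assumptions of Section II, with losses that need not be oblivious, OXL$_0$ with any admissible $\mu,\delta$ satisfies*

$$\mathbb E[Reg(T)]\le\frac{2P\log(1+S)}{\mu}+2c\,\mu PT\,\frac{SB^2}{\delta^2}+KT\delta\big(3+S+\sqrt S\big).\tag{11}$$

With the parameters (7), the average regret is therefore still $\mathcal O(T^{-1/4})$.

## VI. Conclusions

For bounded, Lipschitz convex losses, the regret of OXL$_0$ can be bounded with one reflection and one telescoping sum. The resulting inequality corrects the main theorem of [1], preserves its rate, and yields its exact bound after a change of parameters. Lemma 1 does not involve the power constraints or the exponential map, so it can also be combined with other online linear optimization methods.

## Appendix

### A. Zeroth-order feedback: the reflection inequality

If $\mathbf p=\mathbf q$, then $m\le0$ and (5) is immediate. Otherwise, write $\mathbf p-\mathbf q=r\mathbf d$ with $r>0$ and $\|\mathbf d\|=1$. For a unit vector $\mathbf u$, let $a=\langle\mathbf u|\mathbf d\rangle$, and let $\mathbf u'=\mathbf u-2a\mathbf d$ be its mirror image. We claim that

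$$a\,\big[L(\mathbf p+\delta\mathbf u)-L(\mathbf p+\delta\mathbf u')\big]\ge\frac{2\delta a^2}{r}\,m.\tag{12}$$

Exchanging $\mathbf u$ and $\mathbf u'$ changes the sign of $a$ and leaves both sides unchanged. The case $a=0$ is trivial, so assume $a>0$. The points

$$\mathbf q+\delta\mathbf u',\qquad\mathbf p+\delta\mathbf u',\qquad\mathbf p+\delta\mathbf u$$

lie on a line in this order, with gaps $r$ and $2\delta a$. By convexity,

$$\frac{L(\mathbf p+\delta\mathbf u)-L(\mathbf p+\delta\mathbf u')}{2\delta a}\ge\frac{L(\mathbf p+\delta\mathbf u')-L(\mathbf q+\delta\mathbf u')}{r}\ge\frac mr,$$

which proves (12).

Now average (12) over $\mathbf u$. The pair $(\mathbf u',-a)$ has the same law as $(\mathbf u,a)$. Also $\mathbb E[a^2]=1/S$, since the squared coordinates of $\mathbf u$ in any orthonormal basis have equal means and sum to 1. Hence

$$2\,\mathbb E\big[a\,L(\mathbf p+\delta\mathbf u)\big]\ge\frac{2\delta m}{rS}.$$

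Multiplying by $rS/(2\delta)$ gives (5). ∎

### B. Zeroth-order feedback: the regret bound

Write $\mathbf g(t)=\mathbb E_t[\mathbf v(t)]$ and $V=SB^2/\delta^2$. Since $\mathbb E_t[u^s(t)^2]=1/S$, we have $\mathbb E_t[v^s(t)^2]\le V$ for every $s$.

*One stage.* Given $\mathbf q\in\mathcal P$, put $\mathbf z=\mathbf q/P$ and $\mathbf q_\delta=\delta\mathbf 1+P_\delta\mathbf z$. Then $\mathbf q_\delta-\mathbf q=\delta(\mathbf 1-A\mathbf z)$ has norm at most $A\delta$. Indeed, $\|\mathbf z\|^2\le\sum_sz^s\le1$ and $A\ge2$ give

$$\|\mathbf 1-A\mathbf z\|^2\le S+(A^2-2A)\sum\nolimits_sz^s\le A^2.$$

For every unit vector $\mathbf u$, the point $\mathbf p(t)+\delta\mathbf u$ is within $2\delta$ of $\tilde{\mathbf p}(t)$, and $\mathbf q_\delta+\delta\mathbf u$ is within $(1+A)\delta$ of $\mathbf q$. Both points are feasible by (4). For each realization of the run, Lemma 1 thus applies to $L_t$, $\mathbf p(t)$ and $\mathbf q_\delta$ with

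$$m=L_t(\tilde{\mathbf p}(t))-L_t(\mathbf q)-K\delta(3+A).$$

It yields

$$L_t(\tilde{\mathbf p}(t))-L_t(\mathbf q)\le P_\delta\,\langle\mathbf g(t)|\mathbf x(t)-\mathbf z\rangle+K\delta(3+A).\tag{13}$$

*Summing the stages.* If $\mu SB>\delta$, the middle term of (6) exceeds $c(P/\delta)BT\ge2cBT\ge BT$, and there is nothing to prove. So assume $\mu SB\le\delta$, which gives $|\mu v^s(t)|\le1$. The exponential series shows that

$$e^w\le1+w+cw^2\qquad\text{for }|w|\le1.\tag{14}$$

Together with $\log(1+w)\le w$, this gives

$$\begin{aligned}\log\frac{Z(t+1)}{Z(t)}&=\log\Big(1+\sum_sx^s(t)\big(e^{-\mu v^s(t)}-1\big)\Big)\\&\le-\mu\langle\mathbf v(t)|\mathbf x(t)\rangle+c\mu^2\sum_sx^s(t)\,v^s(t)^2.\end{aligned}$$

At the two ends, $Z(1)=1+S$ and

$$\log Z(T+1)\ge\max\big\{0,\max_sy^s(T+1)\big\}\ge\langle\mathbf y(T+1)|\mathbf z\rangle=-\mu\sum_{t=1}^T\langle\mathbf v(t)|\mathbf z\rangle.$$

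Summing over $t$, we obtain

$$\sum_{t=1}^T\langle\mathbf v(t)|\mathbf x(t)-\mathbf z\rangle\le\frac{\log(1+S)}\mu+c\mu\sum_{t=1}^T\sum_sx^s(t)\,v^s(t)^2.\tag{15}$$

The vector $\mathbf x(t)$ is determined before $\mathbf u(t)$ is drawn, and $\sum_sx^s(t)\le1$. For fixed $\mathbf q$, taking expectations therefore gives

$$\mathbb E\sum_{t=1}^T\langle\mathbf g(t)|\mathbf x(t)-\mathbf z\rangle\le\frac{\log(1+S)}\mu+c\mu TV.$$

Sum (13) over $t$, take expectations and use $0\le P_\delta\le P$ to get (6). For oblivious losses, condition on the loss sequence and let $\mathbf q$ minimize $\sum_{t\le T}L_t$. This proves Theorem 1. ∎

### C. Zeroth-order feedback: choice of parameters

*Proof of Corollary 1.* Under (7), each of the first two terms of (6) equals $AB\sqrt{cS\log(1+S)}\,T^{3/4}$. The third equals $KP(1+3/A)T^{3/4}\le\frac52KPT^{3/4}$. This proves (8).

With restarts, the regret is at most the sum of the regrets of the windows. For fixed parameters, (6) increases with the horizon. A window of planned length $2^j$ thus contributes at most $U2^{3j/4}$ in expectation, even if it is cut short. Only windows with $2^j\le T$ are started, and their bounds sum to at most $UT^{3/4}/(1-2^{-3/4})$. ∎

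*Proof of Corollary 2.* Let $D=S+2\sqrt S$. Since $S\ge1$, we have $3+A\le5S$ and $3+A\le5D/3$, so $3+A\le5\sqrt{SD/3}$. Consequently,

$$\hat\delta\,(3+A)\le2\delta\sqrt{3PD}\le\delta\,(3+PD).$$

The third term of (6) at $(\hat\mu,\hat\delta)$ is therefore at most the third term of (9).

If $\hat\delta=P/A$, then $P_{\hat\delta}=0$, and (13) bounds the regret by this term alone. Otherwise, $\hat\delta^2=36\delta^2P/(25S)$, and the first two terms of (6) at $(\hat\mu,\hat\delta)$ are

$$\frac{P\log(1+S)}{2\mu}+\frac{25c}{18}\,\mu T\,\frac{S^2B^2}{\delta^2}.$$

Since $c<18/25$, these are at most the first two terms of (9). ∎

### D. Zeroth-order feedback: a matching lower bound

We prove Proposition 1. For large $n$, the parameters are admissible and $\mu SB\le\delta$. Since $\mathbb E[\mathbf u]=\mathbf 0$ and $\mathbb E[\mathbf u\mathbf u^\top]=\mathbf I/S$, the given loss has $\mathbf g(t)=\mathbf 1$. The best benchmark is $\mathbf 0$. Hence, for any admissible parameters,

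$$\mathbb E[Reg(T)]=S\delta T+P_\delta\sum_{t=1}^T\mathbb E\langle\mathbf 1|\mathbf x(t)\rangle.\tag{16}$$

Concavity of the logarithm, with the weights $1/Z(t),x^1(t),\dots,x^S(t)$, gives

$$\log\frac{Z(t+1)}{Z(t)}\ge-\mu\langle\mathbf v(t)|\mathbf x(t)\rangle.$$

Summing and taking expectations, we find

$$\mu\sum_{t=1}^T\mathbb E\langle\mathbf 1|\mathbf x(t)\rangle\ge\log(1+S)-\mathbb E\log Z(T+1).$$

By (14), $\mathbb E_t[e^{-\mu v^s(t)}]\le1-\mu+c\mu^2V\le e^{-\mu+c\mu^2V}$. Iterating this bound gives

$$\mathbb E\log Z(T+1)\le\sum_s\mathbb E\big[e^{y^s(T+1)}\big]\le Se^{-\mu T+c\mu^2VT}=Se^{-n+cSB^2/n}\to0.$$

As $P_\delta\to P$, it follows that $\liminf_n\mu\,\mathbb E[Reg(T)]\ge P\log(1+S)$.

On the other hand, $\mu^2T/\delta^2=\mu T\delta=1/n$. So $\mu$ times the right-hand side of (6) tends to $P\log(1+S)$. By Theorem 1 and the lower bound above, $\mu\,\mathbb E[Reg(T)]$ has the same limit. Finally, $\mu F_T(\mu,\delta)\to\frac12P\log(1+S)$, and both claims follow. ∎

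### E. Reactive network dynamics

We prove Proposition 2. As in Appendix B, we may assume $\mu SB\le\delta$. Inequalities (13) and (15) hold along every run, for all $\mathbf q$ at once. Put $\boldsymbol\xi(t)=\mathbf v(t)-\mathbf g(t)$ and $\mathbf M=\sum_{t\le T}\boldsymbol\xi(t)$. Then

$$\sum_t\langle\mathbf g(t)|\mathbf x(t)-\mathbf z\rangle=\sum_t\langle\mathbf v(t)|\mathbf x(t)-\mathbf z\rangle-\sum_t\langle\boldsymbol\xi(t)|\mathbf x(t)\rangle+\langle\mathbf M|\mathbf z\rangle.$$

Let $H=\mu^{-1}\log(1+S)+c\mu TV$. By (15), the maximum over $\mathbf z$ of the first sum on the right has mean at most $H$. The second sum does not depend on $\mathbf z$ and has mean zero.

For the last term, (14) gives

$$\mathbb E_t\big[e^{\mu v^s(t)}\big]\le1+\mu g^s(t)+c\mu^2V\le e^{\mu g^s(t)+c\mu^2V},$$

so $\mathbb E[e^{\mu M^s}]\le e^{c\mu^2VT}$. By Jensen's inequality,

$$\mathbb E\max_{\mathbf z}\langle\mathbf M|\mathbf z\rangle\le\frac1\mu\,\mathbb E\log\Big(1+\sum_se^{\mu M^s}\Big)\le\frac1\mu\log\big(1+Se^{c\mu^2VT}\big)\le H.$$

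Summing (13) now gives $\mathbb E[Reg(T)]\le2PH+KT\delta(3+A)$, which is (11). ∎
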